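\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\DeclareMathOperator*{\Argmin}{Argmin}

\title{A Short Convergence Proof for Sequential Convex Programming Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Lu's theorem that, under a Slater condition, the accumulation points of the sequential convex programming (SCP) method are KKT points. We pass to the limit in one scalar inequality and then separate a convex set from the origin. The proof uses no error bound, approximates no feasible point, and never shows that the accumulation point solves a limiting subproblem. The same separation yields Lu's first-order optimality conditions without his closedness assumption. Together with an estimate of Jia and Wang, it also yields his theorem on the nonmonotone variant without uniform continuity.

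\medskip
\noindent{\bf Key words:} sequential convex programming, KKT conditions, theorem of the alternative
\end{abstract}

\section{Introduction}

This paper concerns the structured nonlinear program
\begin{equation}\label{P}
\begin{array}{ll}
\min & f(x)+p(x)-u(x)\\
\mbox{s.t.} & g_i(x)+q_i(x)-v_i(x)\le 0,\quad i=1,\ldots,m,\\
& x\in\cX.
\end{array}
\end{equation}
The set $\cX\subseteq\R^n$ is nonempty, closed and convex, and $p,u,q_i,v_i$ are convex and possibly nonsmooth. To treat the objective and the constraints together, we write $g_0=f$, $q_0=p$ and $v_0=u$. The standing assumption is that of Lu \cite{Lu}.

\begin{assumption}\label{A}
For $i=0,\ldots,m$, the function $g_i$ is differentiable on $\cX$, and there is $L_i\ge0$ with
\[
\|\nabla g_i(x)-\nabla g_i(y)\|\le L_i\|x-y\|,\quad\forall x,y\in\cX.
\]
\end{assumption}

The SCP method replaces each function in \eqref{P} by a convex majorant at the current iterate and solves the resulting subproblem. The main theorem of \cite{Lu}, Theorem 3.4 there, says that an accumulation point $x^*$ is a KKT point if the limiting subproblem has a Slater point. Lu applies Robinson's error bound \cite{Rob}, uniformly along a subsequence, to approximate every feasible point of the limiting subproblem by feasible points of the actual ones. He deduces that $x^*$ solves the limiting subproblem and then invokes the Kuhn--Tucker theorem for convex programs. Hong et al.\ \cite{HYZ} had earlier treated a smooth special case.

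The simplest argument we know of in the literature is that of Razaviyayn et al.\ \cite[Appendix, Part II]{RTL}; see also Pang et al.\ \cite{PRA} and, recently, Wang et al.\ \cite{WJS}. It is written for closely related schemes and carries over to \eqref{P}. It has three steps:
\begin{itemize}
\item[(a)] compare $x^*$ with the strictly feasible points of the limiting subproblem, by a limit along the iterates;
\item[(b)] extend the comparison to all feasible points, by convex combinations with the Slater point and a second limit;
\item[(c)] apply the Kuhn--Tucker theorem, using the Slater point again.
\end{itemize}
Yu et al.\ \cite[Theorem 3.2]{YPL} take another route for a line-search method with smooth constraints: they bound the multipliers of the subproblems and pass to the limit in their KKT systems. This uses $x^{k+1}-x^k\to0$, which can fail in Lu's theorem because $L_0=0$ is allowed.

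Our observation is that step (b) is unnecessary. The usual proof of the Kuhn--Tucker theorem begins by weakening optimality to the inconsistency of a system of strict inequalities, and step (a) already supplies that inconsistency. We therefore go directly from the iterates to the separation argument. One limit along the iterates remains, and the Slater point is used once, to see that a multiplier is nonzero. Compared with \cite{Lu}, the whole stability analysis of the feasible sets disappears. Compared with \cite{RTL}, whose argument is already short, the saving is step (b) and the detour through the limiting subproblem, and nothing is added in their place. The full proof consists of Lemma \ref{mult}, the elementary relations \eqref{touch}--\eqref{major}, and the few lines following Theorem \ref{main}.

The ingredients themselves are known. Inequality \eqref{limit} below is step (a), written with the improvement function, which goes back to Huard's method of centres \cite{Hu} and is used for difference-of-convex programs in \cite{vA}. The separation argument is that of the Fan--Glicksberg--Hoffman theorem of the alternative \cite{FGH}. We also reprove Theorems 2.1 and 3.7 of \cite{Lu}, each with one hypothesis fewer. For the first we add a classical exact penalty term. For the second we borrow a recursion from Jia and Wang \cite[proof of Proposition 5.1]{JW}.

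Subsection \ref{notation} fixes the notation. Section \ref{opt} contains the multiplier lemma and the optimality conditions. Section \ref{scp}, which needs only the lemma from Section \ref{opt}, treats the SCP method and its variant.

\subsection{Notation}\label{notation}

We write $\cN_\Omega(x)$ and $\cT_\Omega(x)$ for the normal and tangent cones of a closed convex set $\Omega$, and $t^+=\max(t,0)$. For $i=0,\ldots,m$, put
\[
F_i=g_i+q_i-v_i,\qquad D_i(x)=\nabla g_i(x)+\partial q_i(x)-\partial v_i(x).
\]
The objective of \eqref{P} is $F=F_0$, and its feasible set is denoted by $\cF$. A point $x\in\cF$ is a \emph{KKT point} if there are $\lambda_1,\ldots,\lambda_m\ge0$ with
\[
0\in D_0(x)+\sum_{i=1}^m\lambda_iD_i(x)+\cN_\cX(x),\qquad \lambda_iF_i(x)=0,\quad i=1,\ldots,m.
\]

The proofs in \cite{Lu} use the continuity and the subgradients of the convex functions. We accordingly take these functions to be finite on an open convex set containing $\cX$. The proof of the main theorem quotes two facts of convex analysis \cite[Theorems 11.3 and 23.8]{Roc}.
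\begin{itemize}
\item \emph{Separation.} If a nonempty convex set $U\subseteq\R^N$ does not contain $0$, there is $\lambda\ne0$ with $\lambda^Tt\ge0$ for all $t\in U$.
\item \emph{Sum rule.} For finitely many convex functions $\phi_i$, finite on an open convex set containing $\Omega$, one has $\partial(\sum_i\phi_i)=\sum_i\partial\phi_i$ on $\Omega$. If $z$ minimizes $\sum_i\phi_i$ over $\Omega$, then $0\in\sum_i\partial\phi_i(z)+\cN_\Omega(z)$.
\end{itemize}
Lemma \ref{mult} and Section \ref{scp} are unchanged if the convex functions are instead defined and continuous on $\cX$ only. In that case subdifferentials are taken relative to $\cX$, and terms with a zero multiplier are omitted.

\section{First-order optimality conditions}\label{opt}

We begin with the lemma that produces all our multipliers. It is the classical argument of \cite{FGH} followed by the sum rule.

\begin{lemma}\label{mult}
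Let $\Omega$ be a closed convex set, and let $\phi_0,\ldots,\phi_r$ be convex and finite on an open convex set containing $\Omega$. Let $z,\bar y\in\Omega$ satisfy $\phi_i(z)\le0$ for all $i\ge0$ and $\phi_i(\bar y)<0$ for all $i\ge1$. If
\begin{equation}\label{alt}
\max_{0\le i\le r}\phi_i(y)\ge0,\quad\forall y\in\Omega,
\end{equation}
then there are $\lambda_1,\ldots,\lambda_r\ge0$ with $\lambda_i\phi_i(z)=0$ and
\[
0\in\partial\phi_0(z)+\sum_{i=1}^r\lambda_i\partial\phi_i(z)+\cN_\Omega(z).
\]
\end{lemma}

\begin{proof}
The vectors $(\phi_0(y)+e_0,\ldots,\phi_r(y)+e_r)$ with $y\in\Omega$ and all $e_i>0$ form a convex set, which misses $0$ by \eqref{alt}. Let $\lambda=(\lambda_0,\ldots,\lambda_r)\ne0$ be given by separation. Letting $e_i\to\infty$ shows $\lambda_i\ge0$, and letting $e\to0$ shows
\[
\sum_{i=0}^r\lambda_i\phi_i(y)\ge0,\quad\forall y\in\Omega.
\]
The choice $y=\bar y$ rules out $\lambda_0=0$, so we scale to $\lambda_0=1$. At $y=z$ every term is nonpositive, so every term is zero. Thus $z$ minimizes the sum over $\Omega$, and the sum rule finishes the proof.
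\end{proof}

A reader interested only in the main theorem may now turn to Section \ref{scp}. For the optimality conditions, fix $x^*\in\cF$ and write $\cT=\cT_\cX(x^*)$. The directional derivative of $F_i$ at $x^*$ and the support function of the compact convex set $D_i(x^*)$ are \cite[Theorem 23.4]{Roc}
\begin{align*}
F_i'(d)&=\nabla g_i(x^*)^Td+q_i'(x^*;d)-\max_{s\in\partial v_i(x^*)}s^Td,\\
\sigma_i(d)&=\nabla g_i(x^*)^Td+q_i'(x^*;d)-\min_{s\in\partial v_i(x^*)}s^Td.
\end{align*}
Both are continuous and positively homogeneous, and $F_i'\le\sigma_i$. Let
\[
\cA=\{i\ge1:F_i(x^*)=0\},\qquad
\cA_\cT=\{i\in\cA:F_i'(d)=0\mbox{ for some }0\ne d\in\cT\}.
\]

\begin{theorem}\label{optcond}
Let $x^*$ be a local minimizer of \eqref{P}. If some $\bar d\in\cT$ satisfies $\sigma_i(\bar d)<0$ for all $i\in\cA_\cT$, then $x^*$ is a KKT point.
\end{theorem}

\begin{proof}
For $j\in J:=\cA\setminus\cA_\cT$, the function $F_j'$ has no zero on the compact set of unit vectors of $\cT$. Hence there is $\rho>0$ with $\rho|F_j'|\ge|\sigma_0|$ on $\cT$ for all $j\in J$. Put
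\[
\phi_0=\sigma_0+\rho\sum_{j\in J}\sigma_j^+.
\]

Suppose that some $d\in\cT$ has $\phi_0(d)<0$ and $\sigma_i(d)<0$ for all $i\in\cA_\cT$. Then $F_i'(d)<0$ for $i\in\{0\}\cup\cA_\cT$. The same holds for $j\in J$, since $F_j'(d)\ge0$ would give $\phi_0(d)\ge\sigma_0(d)+\rho|F_j'(d)|\ge0$. As $\cT$ is the closure of the cone generated by $\cX-x^*$, there is then $y\in\cX$ with $F_i'(y-x^*)<0$ for all $i\in\{0\}\cup\cA$. For small $t>0$, the point $x^*+t(y-x^*)$ is feasible and has a smaller objective value than $x^*$, a contradiction.

Lemma \ref{mult} therefore applies to $\phi_0$ and $\{\sigma_i\}_{i\in\cA_\cT}$, with $\Omega=\cT$, $z=0$ and $\bar y=\bar d$. The subdifferential at $0$ of the support function of a compact convex set is that set, so
\[
\partial\sigma_i(0)=D_i(x^*),\qquad
\partial\phi_0(0)=D_0(x^*)+\sum_{j\in J}\ \bigcup_{0\le\lambda_j\le\rho}\lambda_jD_j(x^*).
\]
Since $\cN_\cT(0)=\cN_\cX(x^*)$, the lemma gives the KKT conditions, with $\lambda_i=0$ for the inactive constraints.
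\end{proof}

\begin{remark}
Theorem 2.1 of \cite{Lu} is this statement under the further hypothesis that the cone $\sum_{i\in\cA}{\rm cone}(D_i(x^*))+\cN_\cX(x^*)$ is closed.
\end{remark}

\section{The sequential convex programming method}\label{scp}

This section recalls the two methods of \cite{Lu} and proves their convergence. Let $w=(x,s,l)$, where $x\in\cX$, $s=(s_0,\ldots,s_m)$ with $s_i\in\R^n$, and $l=(l_0,\ldots,l_m)\ge0$. For $i=0,\ldots,m$, define
\[
h_i(y;w)=g_i(x)+\nabla g_i(x)^T(y-x)+\frac{l_i}{2}\|y-x\|^2+q_i(y)-v_i(x)-s_i^T(y-x).
\]
This function is convex in $y$ and continuous in $w$. If $s_i\in\partial v_i(x)$, then
\begin{gather}
h_i(x;w)=F_i(x),\qquad \partial_yh_i(x;w)=\nabla g_i(x)+\partial q_i(x)-s_i\subseteq D_i(x),\label{touch}\\
F_i(y)\le h_i(y;w)+\frac{L_i-l_i}{2}\|y-x\|^2,\quad\forall y\in\cX.\label{major}
\end{gather}
Indeed, \eqref{major} combines the subgradient inequality for $v_i$ with the following consequence of Assumption \ref{A}, in which $d=y-x$:
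\[
g_i(y)-g_i(x)-\nabla g_i(x)^Td=\int_0^1[\nabla g_i(x+td)-\nabla g_i(x)]^Td\,{\rm d}t\le\frac{L_i}{2}\|d\|^2.
\]

\medskip
\noindent{\bf The SCP method for \eqref{P}:}\\[3pt]
Start from any $x^0\in\cF$, and repeat for $k=0,1,\ldots$
\begin{itemize}
\item[1)] Pick $s_i^k\in\partial v_i(x^k)$ for $i=0,\ldots,m$, and put $w^k=(x^k,s^k,(L_0,\ldots,L_m))$.
\item[2)] Take
\begin{equation}\label{sub}
x^{k+1}\in\Argmin_{y\in\cX}\,\{h_0(y;w^k):\ h_i(y;w^k)\le0,\ i=1,\ldots,m\}.
\end{equation}
\end{itemize}
{\bf end}
\medskip

The following is \cite[Theorem 3.4]{Lu}. There the gradients $\nabla g_i(x^k)$ are also listed among the components of the sequence. They converge along any subsequence on which $x^k$ does, so the two statements are equivalent.

\begin{theorem}\label{main}
Let $\{w^k\}$ be generated by the SCP method.
\begin{itemize}
\item[\rm(i)] Every $x^k$ lies in $\cF$, and $\{F(x^k)\}$ is nonincreasing.
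\item[\rm(ii)] Let $w^*=(x^*,s^*,l^*)$ be an accumulation point of $\{w^k\}$. If some $\bar y\in\cX$ satisfies
\begin{equation}\label{slater}
h_i(\bar y;w^*)<0,\quad i=1,\ldots,m,
\end{equation}
then $x^*$ is a KKT point of \eqref{P}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $x^k\in\cF$, then $x^k$ is feasible in \eqref{sub} by \eqref{touch}. So \eqref{major} gives $F_i(x^{k+1})\le h_i(x^{k+1};w^k)\le0$ for $i\ge1$, and
\begin{equation}\label{sandwich}
F(x^{k+1})\le h_0(x^{k+1};w^k)\le h_0(x^k;w^k)=F(x^k).
\end{equation}
The claim follows by induction.

(ii) The monotone sequence $\{F(x^k)\}$ accumulates at $F(x^*)$, so \eqref{sandwich} gives
\begin{equation}\label{value}
h_0(x^{k+1};w^k)\to F(x^*).
\end{equation}

A point $y\in\cX$ either violates a constraint of \eqref{sub} or is no better than $x^{k+1}$. In both cases
\[
\max\{h_0(y;w^k)-h_0(x^{k+1};w^k),\ h_1(y;w^k),\ \ldots,\ h_m(y;w^k)\}\ge0.
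\]
Keep $y$ fixed and let $w^k\to w^*$ along a subsequence. By continuity, $x^*\in\cF$, $s_i^*\in\partial v_i(x^*)$ for all $i$, and
\begin{equation}\label{limit}
\max\{h_0(y;w^*)-F(x^*),\ h_1(y;w^*),\ \ldots,\ h_m(y;w^*)\}\ge0,\quad\forall y\in\cX.
\end{equation}
By \eqref{touch}, these $m+1$ convex functions take the nonpositive values $0,F_1(x^*),\ldots,F_m(x^*)$ at $x^*$, and their subdifferentials there lie in $D_0(x^*),\ldots,D_m(x^*)$. Lemma \ref{mult}, with $\Omega=\cX$, $z=x^*$ and $\bar y$ from \eqref{slater}, now says that $x^*$ is a KKT point.
\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item[(a)] Condition \eqref{slater} serves only to exclude $\lambda_0=0$ in Lemma \ref{mult}. Without it, the same proof shows that $x^*$ is a Fritz John point: $0\in\sum_{i=0}^m\lambda_iD_i(x^*)+\cN_\cX(x^*)$ for some nonzero $\lambda\ge0$ with $\lambda_iF_i(x^*)=0$ for $i\ge1$.
\item[(b)] If all $g_i$, $v_i$ and $L_i$ vanish and $x^0$ solves \eqref{P}, then the constant sequence is a run of the method. Theorem \ref{main} thus contains the Kuhn--Tucker theorem for convex programs, which every proof must in effect quote or reprove. Beyond the textbook proof of that special case, our proof of (ii) uses only (i) and the passage to the limit that gives \eqref{limit}.
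\end{itemize}
\end{remark}

The second method of \cite{Lu} finds the constants $l_i$ by backtracking and uses the nonmonotone acceptance test of Grippo et al.\ \cite{GLL}.

\medskip
\noindent{\bf The nonmonotone variant for \eqref{P}:}\\[3pt]
Fix $c>0$, $\tau>1$, $0<L_{\min}<L_{\max}$ and an integer $M\ge0$. Start from any $x^0\in\cF$, and repeat for $k=0,1,\ldots$
\begin{itemize}
\item[1)] Pick $s_i^k\in\partial v_i(x^k)$ and $l_i^k\in[L_{\min},L_{\max}]$ for $i=0,\ldots,m$. Put
\[
R_k=\max\{F(x^j):(k-M)^+\le j\le k\}.
\]
\item[2)] Solve \eqref{sub} with $w^k=(x^k,s^k,l^k)$, and put $d^k=x^{k+1}-x^k$.
\begin{itemize}
\item[2a)] If $x^{k+1}\notin\cF$, multiply $l_1^k,\ldots,l_m^k$ by $\tau$ and repeat step 2).
\item[2b)] Otherwise accept $x^{k+1}$ if
\begin{equation}\label{accept}
F(x^{k+1})\le R_k-\frac c2\|d^k\|^2.
\end{equation}
\item[2c)] If \eqref{accept} fails, multiply $l_0^k$ by $\tau$ and repeat step 2).
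\end{itemize}
\end{itemize}
{\bf end}
\medskip

We first check that the variant is well defined; compare \cite[Lemma 2.4]{YPL}. The explicit count of inner iterations in \cite[Theorem 3.6]{Lu} is neither used nor reproved here.

\begin{proposition}
For each $k$, step 2) is executed finitely often.
\end{proposition}

\begin{proof}
Each subproblem has a solution, since $x^k$ is feasible for it and its objective is strongly convex. By \eqref{major}, each trial point satisfies $F_i(x^{k+1})\le\frac12(L_i-l_i^k)\|d^k\|^2$ for $i\ge1$, and
\begin{equation}\label{sandwich2}
F(x^{k+1})-\frac{L_0-l_0^k}{2}\|d^k\|^2\le h_0(x^{k+1};w^k)\le F(x^k).
\end{equation}
So 2a) causes no repetition once $l_i^k\ge L_i$ for all $i\ge1$, and 2c) causes none once $l_0^k\ge L_0+c$. Each threshold is reached after finitely many multiplications by $\tau$.
\end{proof}

From now on $w^k$ and $d^k$ denote the accepted values. The next result is \cite[Theorem 3.7]{Lu} without the hypothesis that $F$ is uniformly continuous on a level set.

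\begin{theorem}
Let $\{w^k\}$ be generated by the nonmonotone variant, and let $w^*=(x^*,s^*,l^*)$ be an accumulation point.
\begin{itemize}
\item[\rm(i)] $\|x^{k+1}-x^k\|\to0$ and $F(x^k)\to F(x^*)$.
\item[\rm(ii)] If \eqref{slater} holds for some $\bar y\in\cX$, then $x^*$ is a KKT point of \eqref{P}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{accept}, $\{R_k\}$ is nonincreasing. It converges, because $R_k\ge F(x^k)$ and $\{F(x^k)\}$ accumulates at $F(x^*)$. For $j\ge k$, relations \eqref{sandwich2}, \eqref{accept} and $R_j\le R_k$ give the recursion of \cite{JW}:
\[
R_k-F(x^j)\le R_k-F(x^{j+1})+\frac{L_0}{2}\|d^j\|^2\le\Big(1+\frac{L_0}{c}\Big)\big(R_k-F(x^{j+1})\big).
\]
Iterate it from $k$ up to an index $j\in[k,k+M]$ with $F(x^j)=R_{k+M}$. This yields
\[
0\le R_k-F(x^k)\le\Big(1+\frac{L_0}{c}\Big)^M(R_k-R_{k+M})\to0.
\]
Hence $F(x^k)$ and $R_k$ have a common limit, which must be $F(x^*)$. Now \eqref{accept} gives $d^k\to0$.

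(ii) By (i), \eqref{sandwich2} and $l_0^k\ge0$, the limit \eqref{value} holds. The proof of Theorem \ref{main} after \eqref{value} uses only that limit, \eqref{sub}, \eqref{slater}, $x^k\in\cF$ and $s_i^k\in\partial v_i(x^k)$. It therefore applies word for word.
\end{proof}

\end{document}
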